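# Blind Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative machine teaching when the teacher never observes the student. The student runs plain stochastic gradient descent on a linear model. Its feature map, which may be nonlinear, its learning rate and its initialization are all unknown. The teacher can only order and rescale the $n$ examples of a pool. For the absolute loss, we construct one fixed sequence of $\mathrm{poly}(n,\log\frac1\epsilon)$ correctly labelled examples that teaches every nondegenerate student to accuracy $\epsilon$. The conditioning of the student enters only through its logarithm, and the order and scales do not depend on the target. In particular, the incremental subgradient method with a data-independent step-size schedule solves generic least absolute deviation problems in polynomially many steps. Behind this is a general theorem: a teacher that adapts to the signs of the student's errors can be compiled, at polynomial cost, into a fixed sequence that makes the student carry out the teacher's computation in its own parameter. We extend the result to hinge and logistic students. For the square loss we prove the opposite: teaching without feedback needs exponentially many more examples.

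## 1 Introduction

Machine teaching asks for a small supply of examples that brings a learner to a desired model (Goldman & Kearns, 1995; Zhu, 2015). Liu et al. (2017) posed the problem for students that run stochastic gradient descent (SGD), and called the number of examples needed the *iterative teaching dimension*. They proved that an omniscient teacher, which sees the student's parameter and shares its features, achieves exponential convergence.

They also described the other extreme, a teacher who knows nothing about the student, and listed teaching with less information as an open challenge. Their surrogate and imitation teachers move in that direction, but consult the student in every round and come without convergence rates. Liu et al. (2018) obtained a guarantee for an unknown *linear* feature map by examining the student in every round, with a rate that degrades polynomially in the condition number of the map. Often, however, no examination is possible. For instance,

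- A curriculum may be published once and used by many models, each with its own representation, learning rate and starting point.
- An attacker may control the order and the weights of the training examples without ever seeing the model.

This raises a basic question: *can one sequence of examples, fixed in advance, teach all such students exponentially fast?*

We call a teacher that uses no feedback a ***blind teacher***, and we answer the question for the four losses analyzed by Liu et al. (2017). We work in their rescalable pool setting. Let $L$ be the number of bits needed to bound the accuracy, the scales and the degeneracy of the student (Definition 1).

- **Absolute loss.** A blind teacher needs $\mathrm{poly}(n,L)$ examples, all correctly labelled (Theorem 7). A single infinite schedule, depending only on $n$, serves all values of $L$ (Corollary 9).
- **Hinge and logistic loss.** A blind teacher that may use both labels makes the student separate a pool of margin $2^{-L}$ after $\mathrm{poly}(n,L)$ examples (Theorem 10). For the logistic loss, a small set of initializations is excluded.
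- **Square loss.** Every fixed sequence needs $\Omega(2^{L/2})$ examples, already for $n=2$ (Proposition 11).

The upper bounds come from Theorem 5, which removes feedback from an arbitrary efficient sign-based teacher. The difficulty is that the only available memory is the parameter being taught, and its geometry is unknown. We show that a fixed sequence can store bits along a direction orthogonal to a chosen example, without knowing that direction.

These are results about what is possible. The polynomials are large and the scales of the examples span polynomially many bits, so the construction is not a practical training method.

## 2 Related Work

**Iterative machine teaching.** Lessard et al. (2019) treat omniscient teaching as time-optimal control, and Liu et al. (2021) teach by synthesizing labels. The closest result is that of Liu et al. (2018). They call a student exponentially teachable if $\mathrm{poly}(\log\frac1\epsilon)$ examples and queries suffice. Their teacher reconstructs the student's predictions from $d$ queries, and repeats this in every round unless the feature map is unitary. Qiu et al. (2023) single out the absence of a known target parameter as a main obstacle in black-box teaching. Theorem 7 needs no queries, no target parameter and no linearity of the feature map.

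**Teaching without interaction.** For batch learners with an unknown hypothesis class, Dasgupta et al. (2019) show that interaction is essential. Our results show that for gradient learners this depends on the loss. The idea of driving an unobserved state to a goal by a fixed sequence of actions is familiar from sensorless manipulation (Erdmann & Mason, 1988).

**Step-size schedules.** Predetermined step sizes accelerate gradient descent on smooth problems by polynomial factors (Young, 1953; Grimmer, 2024; Altschuler & Parrilo, 2025). For subgradient methods, the guarantees we know for predetermined steps are polynomial in $1/\epsilon$ or in a condition number (Goffin, 1977; Nedić & Bertsekas, 2001). Logarithmic dependence has been obtained by adaptively changing the metric (Khachiyan, 1979; Dunagan & Vempala, 2008). Corollary 9 obtains it from the step sizes alone.

**Computation by gradient descent.** Storing a tape in the digits of a real number is a classical device (Moore, 1990; Koiran et al., 1994), and we borrow it. Gradient descent can simulate general computation when the data are designed for that purpose (Chatziafratis et al., 2019), or when the network is (Abbe & Sandon, 2020). Here the data and the features are given and unknown.

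## 3 Blind Iterative Machine Teaching

**Student's asset.** The student has a feature map $\mathcal G$ into a real Hilbert space, a constant learning rate $\eta>0$ and an initial parameter $w^0$. The teacher knows none of them.

**Representation and model.** The pool is $(x_i,y_i)_{i=1}^n$ with $n\ge2$. We write
$$\phi_i=\mathcal G(x_i),\qquad K_{ij}=\langle\phi_i,\phi_j\rangle,\qquad \Phi z=\sum_i z_i\phi_i,\qquad r_i(w)=\langle w,\phi_i\rangle-y_i .$$
The vectors $\phi_i$ may be linearly dependent, and the labels need not be realizable.

**Teaching protocol.** A *lesson* $(i,h)$, with $h>0$, presents the rescaled example $(h\phi_i,hy_i)$. If $\mathcal G$ is positively homogeneous, as linear maps and bias-free ReLU networks are, the teacher does this by showing $(hx_i,hy_i)$. We put no bound on $h$. A *curriculum* is a fixed list of lessons.

**Loss function and algorithm.** Until Section 5 the loss is the absolute loss, and the training objective is $F(w)=\sum_i|r_i(w)|$. On the lesson $(i,h)$, SGD performs
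$$w\leftarrow w-\eta h\,\mathrm{sgn}(r_i(w))\,\phi_i. \tag{1}$$
For an arbitrary $\mathcal G$, the same update results from using $h$ as a sample weight or a step-size multiplier.

At a tie, $\mathrm{sgn}(0)$ may be either of $\pm1$. For a given finite curriculum, ties occur only when $w^0$ lies in a finite union of hyperplanes, so other conventions affect only those initializations.

**Definition 1 (Regular Student).** Example 1 is an *anchor* if $\phi_1$ is neither orthogonal nor parallel to any other $\phi_k$. For an integer $L\ge1$, the student is *$L$-regular* if $2^{-L}\le\eta\le2^L$, if $\|\phi_i\|\le2^L$ and $|r_i(w^0)|\le2^L$ for all $i$, and if
$$|K_{1k}|\ge2^{-L},\qquad K_{11}K_{kk}-K_{1k}^2\ge2^{-L}\qquad\text{for all }k\ne1 .$$

Every student with an anchor is $L$-regular for all large $L$. Almost every family of feature vectors in dimension at least two has an anchor. So does every set of distinct points under a Gaussian kernel. For linear $\mathcal G$ the teacher can construct an anchor (Corollary 8). Nothing is assumed about the smallest eigenvalue of $K$.

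## 4 Teaching by a Blind Teacher

### 4.1 Intuition and teaching algorithm

We first normalize the student. Replacing $\phi_i$ by $\sqrt\eta\,\phi_i$ and $w$ by $w/\sqrt\eta$ makes $\eta=1$ and preserves the residuals. Replacing $(\phi_k,y_k)$ by $(-\phi_k,-y_k)$ changes neither (1) nor $F$. So in the analysis we may take $\eta=1$ and $K_{1k}>0$.

Give each index $k$ a partner $k'$, where $k'=1$ for $k\ne1$ and $k'=2$ for $k=1$. Define
$$\psi_k=\phi_{k'}-\frac{K_{kk'}}{K_{kk}}\phi_k,\qquad\text{so that}\qquad\langle\phi_k,\psi_k\rangle=0,\quad\langle\phi_{k'},\psi_k\rangle=\|\psi_k\|^2 .$$
With $A=2^{6L}$, a normalized $L$-regular student satisfies, for all $i$,
$$\|\phi_i\|^2\le A,\qquad |r_i(w^0)|\le A,\qquad \min\{K_{ii},\,K_{1i},\,\|\psi_i\|^2\}\ge1/A. \tag{2}$$

It is convenient to allow slightly inaccurate signs. Fix a tolerance $0<\xi\le1$, and call $s\in\{\pm1\}$ a *reading* of a number $r$ if $sr\ge-\xi$. If $|r|>1$, the only reading is $\mathrm{sgn}(r)$. The next two lemmas hold when each update (1) uses an arbitrary reading in place of the sign.

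**Separating the test from the move.** A lesson tests example $i$ and moves along the same example. A very large lesson, however, leaves an offset that dictates the signs in the lessons after it. The offset can later be removed exactly, because a large step is undone by repeating it.

**Lemma 2 (Relay).** *Given $i$, $z\in\mathbb Q^n$ and $P\ge1$, there is a block of at most $n+5$ lessons with the following effect on every student satisfying (2). From any $w$ with $\|r(w)\|_\infty\le P$, it ends exactly at $w+s\,\Phi z$, where $s$ is a reading of $r_i(w)$.*

**Writing where an example cannot see.** A large offset can store a bit, but it also swamps the residual that we want to test next. An offset along $\psi_k$ leaves $r_k$ untouched. The teacher does not know $\psi_k$. It can nevertheless make the student find the coefficient $K_{kk'}/K_{kk}$ by bisection at a huge scale, and then shrink the result to the scale required.

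**Lemma 3 (Hidden Move).** *Given $i$, $k$, $c\in\mathbb Q$, $z\in\mathbb Q^n$, $P\ge1$ and $\zeta>0$, there is a block of $O(n+L+\log(1+|c|/\zeta))$ lessons with the following effect on every student satisfying (2). From any $w$ with $\|r(w)\|_\infty\le P$, it ends within distance $\zeta$ of $w+s\,(c\psi_k+\Phi z)$, where $s$ is a reading of $r_i(w)$.*

Hidden moves let the student keep a *tape* of bits, stored as offsets of rapidly decreasing size. The largest offset can always be read, copied lower down and erased. Algorithm 1 uses the tape to hold the transcript of an interactive teacher.

> **Algorithm 1: The blind teacher.** *Input:* an interactive teacher with $m$ instructions. Every step below is a fixed list of hidden moves.
>
> 1. Write a reading of $r_1$ on the tape. It plays the role of the constant "true".
> 2. For $t=1,\dots,m$:
>    - If instruction $t$ queries example $k$, move the tape to the direction $\psi_k$ and read $r_k$.
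>    - If instruction $t$ is a gate, move the tape while summing the gate's inputs in a new top cell, and read that cell.
>    - Append the resulting bit to the tape and make the move that it prescribes.
> 3. Erase the tape.

### 4.2 Feedback elimination and universality

**Definition 4 (Interactive Teacher).** An interactive teacher of size $m$ and precision $p$ is a list of $m$ instructions. Instruction $t$ carries a vector $z_t\in(2^{-p}\mathbb Z\cap[-2^p,2^p])^n$ and produces a bit $b_t\in\{\pm1\}$. We set $b_0=1$, and the state after $t$ instructions is
$$v^t=w^0+\sum_{\tau=1}^t b_\tau\,\Phi z_\tau .$$
Each instruction is of one of two kinds.

- A *query* to an example $k_t$ may return any $b_t$ with $b_t\,r_{k_t}(v^{t-1})\ge-2^{-p}$.
- A *gate* returns $b_t=\mathrm{sgn}(\pm b_i\pm b_j\pm b_l)$, with prescribed signs and prescribed indices $i,j,l<t$, not necessarily distinct.

A *run* is any sequence of bits that obeys these rules.

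Since $b_0$ is constant, gates include AND, OR and NOT. A polynomial-time computation can be converted, in polynomial time, into a Boolean circuit (Arora & Barak, 2009). A computed move is made by attaching one vector to each of its binary digits. So Definition 4 expresses any polynomial-time teacher that sees whether the student's predictions are too high or too low, and then moves the student by a combination of the examples.

**Theorem 5 (Feedback Elimination).** *From an interactive teacher of size $m$ and precision $p$, and from $L$, one can compute in polynomial time a curriculum of*
$$O\big(m^2(n+m^2L+p)\big)$$
*lessons with the following property. Let a student satisfy (2) and use readings of tolerance $\xi=2^{-p-1}$. Then its final parameter is within $2^{-p}$ of the final state of a run of the interactive teacher on the pool $(\rho\phi_i,\rho y_i)_{i\le n}$, for some $\rho\in\{\pm1\}$.*

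The sign $\rho$ reflects a symmetry of (1) and does not change $F$.

### 4.3 Blind teaching and exponential speedup

It remains to supply a good interactive teacher. With sign queries, a teacher can measure $K$ and $r(w^0)$ up to a common factor, and then solve a linear program.

**Lemma 6.** *Let $\Psi(r)=\|r\|_1$, or let $\Psi(r)=\max_i(-a_ir_i)$ for signs $a_i$ that are available to the teacher as bits. There is an interactive teacher of size $\mathrm{poly}(n,L)$ and precision $p=O(L+\log n)$, with $2^p\ge2nA^2$, such that every run on a student satisfying (2) ends at a state $v$ with*
$$\Psi(r(v))\le\min_{\|w-w^0\|\le A^2}\Psi(r(w))+1/A .$$

**Theorem 7 (Exponential Blind Teaching).** *For all $n$ and $L$ there is a curriculum of length $T=\mathrm{poly}(n,L)$, computable in time $\mathrm{poly}(n,L)$ from $n$ and $L$ alone, after which every $L$-regular student satisfies*
$$F(w^T)\le\min_{\|w-w^0\|\le2^L}F(w)+2^{-L}. \tag{3}$$
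*This remains true if the parameter is disturbed during training by vectors of total norm at most $2^{-C(L+\log n)}$, where $C$ is an absolute constant.*

If the student can represent the target within the ball in (3), its predictions on the pool therefore match the target to within $2^{-L}$. For linear feature maps, the setting of Liu et al. (2018), we obtain convergence of the parameter and need no anchor assumption.

**Corollary 8.** *Let $d\ge2$ and $v^*\in\mathbb R^d$. There is a fixed sequence of $\mathrm{poly}(d,L)$ examples $(x,\langle v^*,x\rangle)$ with the following property. Let $\mathcal G$ be any $d\times d$ matrix, and let $w^*=\mathcal G^{-\top}v^*$. If $\eta$ and the singular values of $\mathcal G$ lie in $[2^{-L},2^L]$, and $\|w^0-w^*\|\le2^L$, then $\|w^T-w^*\|\le2^{-L}$.*

The teacher can also give up its knowledge of $L$ and its control of the order.

**Corollary 9 (A Universal Schedule).** *For every $n$ there are positive numbers $h_1,h_2,\dots$ and checkpoints $T_1<T_2<\cdots$ with the following property. Run (1) through the pool in cyclic order, with multiplier $h_t$ at step $t$. For every $L$ and every $L$-regular student, (3) holds at some checkpoint $T_j\le\mathrm{poly}(n,L)$ and at all later checkpoints.*

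## 5 Teaching Students with Other Losses

### 5.1 The hinge and logistic students

For classification we put $r_i(w)=\langle w,\phi_i\rangle$, both below and in Definition 1. As in the rescalable pool of Liu et al. (2017), the teacher chooses the label. A lesson $(i,h,y)$ with $y\in\{\pm1\}$ presents $(h\phi_i,y)$ and causes the update
$$w\leftarrow w+\eta\,yh\;g\big(yh\,r_i(w)\big)\,\phi_i .$$
For the hinge loss, $g(u)=\mathbf 1\{u<1\}$, with either value $0$ or $1$ allowed at $u=1$. For the logistic loss, $g(u)=1/(1+e^u)$. Four such lessons imitate one step of (1).

**Theorem 10.** *For either loss, and for given $n$, $L$ and labels $y\in\{\pm1\}^n$, there is a curriculum of length $T=\mathrm{poly}(n,L)$ with the following property. Suppose the student is $L$-regular and some unit vector $u$ has $y_i\langle u,\phi_i\rangle\ge2^{-L}$ for all $i$.*

1. *A hinge student ends with $y_i\langle w^T,\phi_i\rangle\ge1$ for all $i$.*
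2. *A logistic student does the same, provided no $r_i(w^0)$ lies in a set $E\subset\mathbb R$ of measure at most $2^{-L}$. The set $E$ does not depend on $w^0$.*

The condition in part 2 holds with high probability under random initialization, once $L$ is large. For comparison, the classical perceptron bound is quadratic in the inverse margin (Novikoff, 1962), and hence exponential in $L$.

### 5.2 The least squares student

A teacher who sees the predictions and chooses the labels can teach a least squares student in $2n$ lessons. The first $n$ reveal $\eta K$, and the other $n$ move the student to a minimizer. Without feedback the cost is exponentially higher.

**Proposition 11.** *Let $n=2$, $L\ge2$ and $0<\epsilon\le1$, and let the target be $w^*=0$. Suppose a fixed sequence of $T$ examples brings every $L$-regular least squares student with $\|w^0\|\le2^L$ to $F(w^T)\le\epsilon$. Then*
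$$T\ge\tfrac14\,2^{L/2}\ln(2/\epsilon).$$
*This holds even if the examples are arbitrary linear combinations of $\phi_1,\phi_2$ with arbitrary labels.*

Thus the smoothness and strong convexity that help an omniscient teacher do not help a blind one. What the blind teacher exploits is a gradient that saturates.

## 6 Discussion

**Optimality of the blind teacher.** We have not optimized the degree of the polynomial in Theorem 7. Some polynomial dependence on each parameter is necessary.

**Proposition 12.** *If $2^L\ge\sqrt n$, every curriculum that guarantees (3) for all $L$-regular students has length at least $nL$.*

**Theoretical aspects of the blind teacher.** Theorem 5 needs some assumption that links the examples, since mutually orthogonal groups cannot influence one another. We do not know whether the anchor can be dropped from Theorem 7. We also do not know whether Theorem 10 holds with correct labels only, or whether the results survive an unknown weight decay.

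**Practical aspects of the blind teacher.** The scales $h$ have $\mathrm{poly}(n,L)$ bits, and the student must compute with a comparable number of digits. Scales exponential in $L$ are unavoidable in a short curriculum, because the learning rate may be $2^{-L}$. Ours are exponential in a polynomial of $n$ and $L$. How much of the speedup survives at ordinary floating-point precision is open.

## 7 Concluding Remarks

For absolute, hinge and logistic students with an anchor, exponentially fast teaching requires neither knowledge of the representation nor any feedback. A fixed sequence of rescaled examples can make the student measure its own features, solve its own learning problem and erase the intermediate work. For least squares students this is impossible, and feedback is worth an exponential factor.

---

# Appendix

## A Details of the Proof

**Verification of (2).** Put $B=2^L$. Normalization multiplies $K$ by $\eta$. Afterwards $K_{ii}\le B^3$ for all $i$, and $K_{1k}\ge B^{-2}$ for $k\neq1$. The determinant $\Delta_k=K_{kk}K_{k'k'}-K_{kk'}^2$ is at least $B^{-3}$. Hence
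$$\|\psi_k\|^2=\Delta_k/K_{kk}\ge B^{-6},\qquad K_{kk}\ge\Delta_k/K_{k'k'}\ge B^{-6}.$$
Since $\|\psi_k\|\le\|\phi_{k'}\|$, all norms and inner products of the vectors $\phi_i,\psi_k$ are at most $A$ in absolute value. Note also that $A\ge64$.

**Bisection.** Let $h_{j+1}=h_j/2$, $|q|\le2h_1$ and $a\ge0$. Suppose that signs $s_j$ satisfy $s_j\big(q-\sum_{l<j}s_lh_l\big)\ge-a$. Then
$$\Big|q-\sum_{l\le j}s_lh_l\Big|\le h_j+a\qquad\text{for all }j. \tag{4}$$
This follows by induction: if $-a\le sx\le2h+a$, then $|x-sh|=|sx-h|\le h+a$.

### Proof of Lemma 2

Let $Q=P+A\|z\|_1+1$, $H_1=2AQ$ and $H_2=2A(Q+AH_1)$. The block is:

1. $(i,H_1)$;
2. $(1,H_2)$;
3. $(j,-z_j)$ for each $j$ with $z_j<0$;
4. $(1,2H_2)$;
5. $(j,z_j)$ for each $j$ with $z_j>0$;
6. $(1,H_2)$;
7. $(i,H_1)$.

Let $s$ be the reading used in step 1. Consider states of the form
$$w+s\,\Phi\tilde z-sH_1\phi_i+\theta sH_2\phi_1,\qquad\theta\in\{0,1,-1\},$$
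where $\tilde z$ is $z$ with some entries replaced by zero. The residuals of $w+s\Phi\tilde z$ are at most $Q-1$ in absolute value.

If $\theta=0$, the readings of $r_1$ and $r_i$ are both $-s$, because $H_1K_{1i}$ and $H_1K_{ii}$ are at least $2Q$. If $\theta=\pm1$, the reading of every $r_j$ is $\theta s$, because $H_2K_{1j}\ge2(Q+AH_1)$.

After step 1 we have $\theta=0$ and $\tilde z=0$. Step 2 therefore sets $\theta=1$. Step 3 adds $sz_j\phi_j$ for the negative entries of $z$. Step 4 sets $\theta=-1$. Step 5 adds $sz_j\phi_j$ for the positive entries. Step 6 restores $\theta=0$, and step 7 adds $sH_1\phi_i$. The result is $w+s\Phi z$. ∎

### Proof of Lemma 3

Write $\beta=K_{kk'}/K_{kk}$, so that $\psi_k=\phi_{k'}-\beta\phi_k$ and $|\beta|\le A^2$. Put
$$Q=P+A(|c|+\|z\|_1)+1,\qquad N=\big\lceil\log_2\big(3A^4(1+|c|/\zeta)\big)\big\rceil,$$
$$U=2^{N+1}Q,\qquad h_j=2A^2U\,2^{-j}\quad(1\le j\le N).$$
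Then $h_N=4A^2Q$ and $|c|\le Q<U$. The block has four parts and at most $n+6+2N$ lessons.

*Part 1: insert a probe.* Apply Lemma 2 with index $i$ and vector $z+(U+c)e_{k'}$. For a reading $s$ of $r_i(w)$, the state becomes
$$w'+sU\phi_{k'},\qquad\text{where}\quad w'=w+s(c\phi_{k'}+\Phi z),\quad\|r(w')\|_\infty\le Q-1 .$$

*Part 2: bisect.* Give the lessons $(k,h_1),\dots,(k,h_N)$, and let $s_1,\dots,s_N$ be their readings. With $t=\sum_js_jh_j$, the state becomes $w'+sU\phi_{k'}-t\phi_k$.

At the start of this part, $r_k/K_{kk}$ equals $q=r_k(w')/K_{kk}+sU\beta$, and $|q|\le AQ+A^2U\le2h_1$. Apply (4) with $a=A\ge\xi/K_{kk}$. This gives
$$|t-sU\beta|\le h_N+A+A(Q-1)\le5A^2Q. \tag{5}$$

*Part 3: remove the probe.* Since $K_{k'k'}-\beta K_{kk'}=\|\psi_k\|^2$, the residual of example $k'$ is now
$$sU\|\psi_k\|^2+r_{k'}(w')-(t-sU\beta)K_{kk'} .$$
The first term has absolute value at least $U/A\ge6A^3Q$. The other two total at most $Q-1+5A^3Q$. So the reading is $s$, and the lesson $(k',U)$ leads to $w'-t\phi_k$.

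*Part 4: shrink the digits.* Give the lessons $(k,(1-c/U)h_j)$ for $j=1,\dots,N$. We claim that the state before the $j$-th of them is $w'-t_j\phi_k$, where
$$t_j=\sum_{l\ge j}s_lh_l+\frac cU\sum_{l<j}s_lh_l .$$
This holds for $j=1$. Assume it for $j$. Since $h_j-\sum_{l>j}h_l=h_N$ and $\sum_lh_l\le2A^2U$,
$$s_jt_j\ge h_N-2A^2|c|\ge2A^2Q .$$
Hence $s_j\big(r_k(w')-t_jK_{kk}\big)\le Q-1-2AQ<-1$, and the reading is $-s_j$. The lesson adds $s_j(1-c/U)h_j\phi_k$, which proves the claim for $j+1$.

The final state is
$$w'-\frac cU\,t\,\phi_k=w+s(c\psi_k+\Phi z)-\frac cU(t-sU\beta)\phi_k .$$
By (5), the last term has norm at most $5A^3|c|\,2^{-N-1}\le\zeta$. ∎

### Proof of Theorem 5

Let $\delta=2^{-p}$ and $D=A+Amn2^p+2$. Set $k_t=1$ when $t=0$ or when instruction $t$ is a gate.

*The tape.* For each $t=0,\dots,m$ create the cells $(t,*),(t,0),\dots,(t,t)$. List all cells by increasing $t$, and in the order just given for equal $t$. Assign them heights $\Lambda$ that decrease along the list by a factor $16A^2$ from one cell to the next, ending at $4AD$. There are $O(m^2)$ cells, so
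$$\log\Lambda_{\max}=O(m^2L+p+\log n).$$
A cell $(t,\cdot)$ of height $\Lambda$ that holds the integer $a$ contributes $a\Lambda\psi_{k_t}$ to the parameter. All cells start at zero.

The curriculum consists of $M=O(m^2)$ hidden moves, each with $P=D+4A\Lambda_{\max}$ and $\zeta=\delta/(2AM)$. Between hidden moves we maintain
$$w=w^0+\sum_{\tau=1}^{t}c_\tau\Phi z_\tau+(\text{contributions of the cells})+e \tag{6}$$
for some $t$ and some signs $c_\tau$. Every cell holds an integer of absolute value at most 3. The vector $e$ is the sum of the errors of the hidden moves so far, so $\|e\|\le\delta/(2A)$.

Without the cells, the residuals in (6) are at most $D-1$ in absolute value. With them, they are at most $P$. So Lemma 3 always applies.

*Reading the top cell.* Suppose the highest nonzero cell has height $\Lambda$, direction $\psi_k$ and content $a$. Its contribution to $r_{k'}$ is $a\Lambda\|\psi_k\|^2$, which has absolute value at least $\Lambda/A$. The lower cells contribute at most
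$$\frac{3A\Lambda}{16A^2-1}\le\frac{\Lambda}{4A}.$$
Everything else contributes at most $D-1\le\Lambda/(4A)-1$. So the reading of $r_{k'}$ is $\mathrm{sgn}(a)$.

One hidden move with $i=k'$ can therefore add prescribed multiples of $\mathrm{sgn}(a)$ to any cells that share a direction, and can add $\mathrm{sgn}(a)\Phi z$ as well. In the construction below, the position of the highest nonzero cell is always known in advance. The lessons are therefore the same for all students.

*Stage 0.* Make a hidden move that reads $r_1$ and writes the reading in cell $(0,0)$. Call this reading $c_0=\rho$.

*Stage $t\ge1$.* At the start, the cells $(t-1,\tau)$ hold $c_\tau$ for $0\le\tau<t$, all other cells are zero, and the sum in (6) runs up to $t-1$. If instruction $t$ is a gate, write it as $\mathrm{sgn}\sum_{\tau<t}\alpha_\tau b_\tau$, where $\sum_\tau|\alpha_\tau|\in\{1,3\}$. If it is a query, put $\alpha=0$.

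For $\tau=0,\dots,t-1$ in turn, the highest nonzero cell is $(t-1,\tau)$. Make two hidden moves that read it. The first adds $c_\tau$ to $(t,\tau)$ and $\alpha_\tau c_\tau$ to $(t,*)$. The second subtracts $c_\tau$ from $(t-1,\tau)$, which empties it. After this loop, every nonzero cell has direction $\psi_{k_t}$.

Suppose instruction $t$ is a query. Make a hidden move that reads $r_{k_t}$, writes the reading $c_t$ in $(t,t)$, and adds $c_t\Phi z_t$. The cells contribute nothing to $r_{k_t}$, and $e$ contributes at most $\delta/2$. Hence
$$c_t\;r_{k_t}\Big(w^0+\sum_{1\le\tau<t}c_\tau\Phi z_\tau\Big)\ge-\xi-\delta/2=-\delta. \tag{7}$$

Suppose instruction $t$ is a gate. The highest nonzero cell is $(t,*)$, and it holds $a=\sum_\tau\alpha_\tau c_\tau\in\{\pm1,\pm3\}$. Make a hidden move that reads $c_t=\mathrm{sgn}(a)$, writes it in $(t,t)$, adds $c_t\Phi z_t$, and subtracts $2c_t$ from $(t,*)$. That cell now holds $\pm1$, and one more hidden move empties it.

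In both cases the conditions for the next stage hold. After stage $m$, empty the remaining cells from top to bottom. The final parameter is $w^0+\sum_{\tau=1}^mc_\tau\Phi z_\tau+e$, with $\|e\|\le\delta$.

*This is a run.* Put $b_t=\rho c_t$, so that $b_0=1$. On the pool $(\rho\phi_i,\rho y_i)$ the residuals are $\rho r_i$, and the $t$-th move is $b_t\rho\,\Phi z_t=c_t\Phi z_t$. By (7), all answers to queries are valid. The gate rules hold because $\mathrm{sgn}$ is odd on nonzero numbers.

Each hidden move has $|c|\le4\Lambda_{\max}$, so it uses $O(n+m^2L+p)$ lessons. All scales are explicit rationals of polynomial bit length. ∎

### Proof of Lemma 6

Let $\delta=2^{-p}$, where $p=\lceil C_0(L+\log n)\rceil$ for a sufficiently large absolute constant $C_0$.

*Measurement.* Let $v$ be $w^0$ or one of the states $w^0+\phi_l$. The teacher can enter and leave these states by gates that copy $b_0$. At each of them, $|r_k(v)|/K_{kk}\le2A^2$.

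Query example $k$ repeatedly. After the $j$-th answer $s_j$, move by $-s_jh_j\phi_k$, where $h_j=2A^22^{-j}$, and stop when $h_j=\delta$. By (4), the sum $\sum_js_jh_j$ is within $2A\delta$ of $r_k(v)/K_{kk}$. Then undo these moves by gates that copy the answers.

Doing this for all $k$ and all such $v$, and taking differences, the teacher learns
$$q_k=r_k(w^0)/K_{kk}\qquad\text{and}\qquad\beta_{kl}=K_{kl}/K_{kk}$$
to within $4A\delta$. These numbers are at most $A^2$ in absolute value, and $\beta_{k1}\ge A^{-2}$. Moreover,
$$\frac{K_{kl}}{K_{11}}=\frac{\beta_{kl}\,\beta_{1k}}{\beta_{k1}},\qquad\frac{r_k(w^0)}{K_{11}}=\frac{q_k\,\beta_{1k}}{\beta_{k1}} .$$
On the region $|x|,|y|\le2A^2$, $z\ge A^{-2}/2$, the gradient of $xy/z$ has $\ell_1$ norm at most $24A^8$. So the teacher obtains rational $\hat K$ and $\hat r$ whose entries are within $A^{11}\delta$ of those of $K/K_{11}$ and $r(w^0)/K_{11}$.

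*Optimization.* Let $\epsilon=1/A$ and $Z=nA^5$. The teacher minimizes $\Psi(\hat r+\hat Kz)$ over the box $\|z\|_\infty\le Z$. This is a linear program with rational data, so an optimal solution can be found in polynomial time (Khachiyan, 1979), and hence by polynomially many gates. The teacher rounds the solution to a vector $\hat z\in\delta\mathbb Z^n$ and moves to $w^0+\Phi\hat z$.

*The box is large enough.* Let $\|u\|\le A^2$, and let $\Phi^*$ be the adjoint of $\Phi$, so that $K=\Phi^*\Phi$. Put $\sqrt\lambda=\epsilon/(nA^2)$ and $z=(K+\lambda I)^{-1}\Phi^*u$. Every singular value $\sigma$ of $\Phi$ satisfies $\sigma/(\sigma^2+\lambda)\le1/(2\sqrt\lambda)$. Therefore
$$\|z\|_2\le\frac{A^2}{2\sqrt\lambda}\le Z,\qquad\|r(w^0+\Phi z)-r(w^0+u)\|_1=\lambda\|z\|_1\le\epsilon/2 .$$

*Accuracy.* For every $z$ in the box,
$$\big\|K_{11}(\hat r+\hat Kz)-r(w^0+\Phi z)\big\|_1\le\Delta:=A^{12}\,n(1+nZ)\,\delta .$$
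Rounding changes the true residual vector by at most $An^2\delta$ in $\ell_1$ norm. Both choices of $\Psi$ are positively homogeneous and $1$-Lipschitz for that norm. So the final value exceeds the minimum over the ball by at most $\epsilon/2+2\Delta+An^2\delta$. This is at most $\epsilon$ when $C_0$ is large. ∎

### Proof of Theorem 7

Normalize the student. The ball in (3) then has radius at most $2^{3L/2}\le A^2$. Apply Theorem 5 to the teacher of Lemma 6 with $\Psi=\|\cdot\|_1$. The sign $\rho$ affects neither (2) nor $F$.

Allow disturbances of total norm at most $\xi/A$ in the normalized coordinates, where $\xi=2^{-p-1}$. In the original coordinates, this covers the amount stated in the theorem for a suitable $C$. Subtract the accumulated disturbances from the trajectory. Each sign used by the student is then a reading, with tolerance $\xi$, for the resulting trajectory. So Theorem 5 applies to that trajectory.

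The actual final parameter is thus within $2\cdot2^{-p}$ of the final state of a run. By Lemma 6, $F(w^T)$ exceeds the minimum in (3) by at most
$$1/A+2nA\,2^{-p}\le2/A\le2^{-L}.\qquad∎$$

### Proof of Corollary 8

Let $\tau=2^{-2L-1}$. Take the pool $x_1=e_1$ and $x_k=e_1+\tau e_k$ for $2\le k\le d$, with labels $\langle v^*,x_k\rangle$. For $k\ne1$,
$$K_{1k}\ge\|\mathcal Ge_1\|\big(\|\mathcal Ge_1\|-\tau2^L\big)\ge2^{-2L-1},\qquad K_{11}K_{kk}-K_{1k}^2\ge\tau^22^{-4L}.$$
Also $\|\phi_i\|\le2^{L+1}$ and $|r_i(w^0)|\le2^{2L+1}$. So the student is $L'$-regular for $L'=8L+2+\lceil\log_2d\rceil$. Since $F(w^*)=0$, Theorem 7 gives $F(w^T)\le2^{-L'}$. By linearity, all rescaled examples are correctly labelled.

The vector $u=\mathcal G^\top(w^T-w^*)$ has $u_1=r_1(w^T)$ and $u_k=(r_k(w^T)-r_1(w^T))/\tau$. Hence
$$\|w^T-w^*\|\le2^L\|u\|_1\le2^Ld\,F(w^T)/\tau\le2^{-L}.\qquad∎$$

### Proof of Corollary 9

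First make the curriculum of Theorem 7 cyclic. Give each lesson its own pass through the pool, and give the other $n-1$ examples in that pass a tiny positive scale. A scale with polynomially many bits is small enough for these extra steps to count as an allowed disturbance. Call the result $\mathcal C(L)$.

Now concatenate $\mathcal C(L_1),\mathcal C(L_2),\dots$, and let $T_j$ be the end of the $j$-th piece. Here $L_1=1$ and
$$L_{j+1}=3L_j+\lceil\log_2(1+W_j)\rceil,$$
where $W_j$ is the sum of all scales up to time $T_j$.

Take an $L$-regular student and any $j$ with $L_j\ge L$. Whatever happened earlier, $\|w^{T_j}-w^0\|\le2^{2L}W_j$. So the residuals at $w^{T_j}$ are at most $2^{3L}(1+W_j)\le2^{L_{j+1}}$. Likewise, the ball of radius $2^{L_{j+1}}$ around $w^{T_j}$ contains the ball in (3). Theorem 7, applied to the next piece, gives (3) at time $T_{j+1}$.

Finally, $L_j<L_{j+1}\le\mathrm{poly}(n,L_j)$. For the first $j$ with $L_j\ge L$, it follows that $L_j$, $L_{j+1}$ and $T_{j+1}$ are all at most $\mathrm{poly}(n,L)$. ∎

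### Proof of Theorem 10

Normalize $\eta=1$, but keep the original signs of the $\phi_i$. A *branch* $(i,\alpha,\alpha')$ takes a reading of $r_i$. It adds $\alpha\phi_i$ if the reading is $-1$, and $\alpha'\phi_i$ if the reading is $+1$. The branch $(i,h,-h)$ is the step (1). The branch $(i,c,c)$ is an unconditional move.

*Teaching with branches.* Undoing the sign normalization in Theorem 5, we see that it simulates an interactive teacher on the features $\sigma_i\phi_i$, for unknown signs $\sigma_i$. We let the teacher learn these signs first.

Start with $n$ queries, one for each example $k$, which carry no move. Just before the stage that simulates the query to $k$, insert the unconditional move $2A^2\phi_k$. Reverse it just after that stage. The proof of Theorem 5 is unchanged if these moves are included in the simulated state and $D$ is increased by $2A^3$. During the query, the simulated state has $r_k\ge-A+2A=A$. So the answer is $\sigma_k$.

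Continue with the teacher of Lemma 6 for $a_i=y_i\sigma_i$. Its objective is then $\max_i(-y_ir_i)$ in terms of the original predictions.

In normalized coordinates, $u$ has margin at least $2^{-3L/2}$. The point $w^0+(A+3)2^{3L/2}u$ lies within $A^2$ of $w^0$ and has $y_ir_i\ge3$ for all $i$. By Lemma 6, every parameter within $2\cdot2^{-p}$ of the end of a run has $y_ir_i\ge1$ for all $i$.

We now have a list of $S=\mathrm{poly}(n,L)$ branches that solves the problem. It remains to implement them. Let $W$ be the sum of all $|\alpha|$ and $|\alpha'|$ in the list. Between branches, every prediction is at most $P=A(1+W)$ in absolute value. Take $H\ge\max\{2A(P+2),1/\xi\}$, and replace each branch by the four lessons
$$(i,4H,+),\qquad(i,2H,-),\qquad(i,4H-\alpha+\alpha',+),\qquad(i,2H-\alpha,-).$$
All four scales lie in $[H,5H]$. If the accumulated offset within a branch is $o\,\phi_i$ with $|o|\ge H$, then $r_i$ has the sign of $o$, and $|r_i|\ge H/A-P\ge4$.

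*Hinge loss.* If the first lesson causes an update, then initially $r_i\le1/(4H)\le\xi$, so $-1$ is a reading. The offsets after the four lessons are
$$4H,\quad2H,\quad2H,\quad\alpha.$$
If it causes no update, then initially $r_i>0$, so $+1$ is a reading. The offsets are
$$0,\quad-2H,\quad2H-\alpha+\alpha',\quad\alpha'.$$
Each branch is therefore implemented exactly.

*Logistic loss.* Compare the student with the ideal trajectory that executes the branches with exact signs, passing through the offsets just listed. Every prediction tested at the start of an ideal branch has the form $r_i(w^0)+a$. Here $a$ belongs to a set of at most $2^S$ numbers that does not depend on $w^0$.

Let $\mu=\min\{2^{-p},2^{-S-L-1}\}$, and let $E$ be the union of the intervals of radius $\mu$ around the numbers $-a$. Its measure is at most $2^{-L}$. If no $r_i(w^0)$ lies in $E$, the ideal prediction before each of the $4S$ lessons has absolute value at least $\mu$. The ideal trajectory then makes an update exactly when the label and the prediction have opposite signs.

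Suppose the actual parameter is within $\mu/(2A)$ of the ideal one. Then the actual prediction has the same sign as the ideal one, and absolute value at least $\mu/2$. The logistic factor $g$ is within $e^{-H\mu/2}$ of its ideal value, $0$ or $1$. So the lesson adds an error of norm at most
$$5HA\,e^{-H\mu/2}\le\frac{40A}{H\mu^2}.$$
Require in addition that $H\ge320SA^2/\mu^3$. By induction, the total error stays at most $\mu/(2A)\le2^{-p}$ through all $4S$ lessons, which is within the allowance above. ∎

### Proof of Proposition 11

Let $\gamma=2^{-L}$ and $\eta=1$. Let $\phi_1,\phi_2$ be unit vectors in $\mathbb R^2$ with inner product $c\in[\frac12,1-\gamma]$. Put $a=(1,-1)^\top$, and consider the two initializations with $r(w^0)=\pm a$. They satisfy $\|w^0\|^2=2/(1-c)\le2^{2L}$, and all these students are $L$-regular.

An example $(\Phi z,y)$ changes the residual vector by
$$r\leftarrow r-(z^\top r-y)Kz .$$
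Hence $r(w^T)=M(c)\,r(w^0)+b(c)$, where $M(c)$ is a product of $T$ matrices of the form $I-Kzz^\top$.

The function $f(c)=\frac12a^\top M(c)a$ is a polynomial of degree at most $T$. At $c=1$ we have $a^\top K=0$, so $f(1)=1$. Success from both initializations gives $\|M(c)a\|_1\le\epsilon$. So $|f|\le\epsilon/2$ on $[\frac12,1-\gamma]$.

A polynomial of degree at most $T$ that is bounded by $1$ on $[-1,1]$ is bounded at $1+x$, for $x\ge0$, by $\cosh(T\operatorname{arccosh}(1+x))\le e^{T\sqrt{2x}}$ (Rivlin, 1990). The increasing affine map from $[\frac12,1-\gamma]$ onto $[-1,1]$ sends $1$ to a point at most $1+8\gamma$. Therefore $1\le\frac\epsilon2e^{4T\sqrt\gamma}$, which is the claim. ∎

### Proof of Proposition 12

In $\mathbb R^n$ take $\phi_1=e_1$ and $\phi_k=e_1+e_k$ for $k\ge2$, with zero labels and $\eta=1$. Let $\mathcal B=\{w:F(w)\le1\}$. Every $w^0\in\mathcal B$ gives an $L$-regular student and has $\|w^0\|\le\sqrt n\le2^L$. So (3) requires $w^T\in2^{-L}\mathcal B$.

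The difference $w^T-w^0$ is determined by $T$ signs. Thus $2^T$ translates of $2^{-L}\mathcal B$ cover $\mathcal B$. Comparing volumes gives $2^T2^{-nL}\ge1$. ∎
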